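\documentclass[11pt]{amsart}

\usepackage[letterpaper,hmargin=1.1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\Comp{\mathcal{C}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\p{\mathbf{p}}
\newcommand\q{\mathbf{q}}
\newcommand\e{\mathbf{e}}
\newcommand\bb{\mathbf{b}}
\newcommand\id{\mathrm{Id}}
\newcommand\lin{\operatorname{lin}}
\newcommand\defn[1]{\textbf{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Facets of spectrahedra from a single eigenbasis}
\author{Claude}
\date{Autonomous unpublished manuscript}

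\begin{document}

\begin{abstract}
Bhardwaj, Rostalski and Sanyal, extending work of Ramana, showed that a
linear matrix inequality has a normal form whose diagonal block displays all
facets of its solution set. We give a simpler proof, which also shows that
all facets split off as soon as one generic matrix is diagonalized. Their
theorem that the normal form is determined by the common eigenvectors of two
generic matrices is false as stated. We give a counterexample of order four
and recover the normal form from one generic eigenbasis instead.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \defn{polyhedral cone} is the solution set of finitely many homogeneous
linear inequalities. A \defn{spectrahedral cone} is a set
\[
    S \ = \ \{\x \in \R^d : A(\x) \succeq 0\},
    \qquad A(\x) \ = \ x_1A_1 + \cdots + x_dA_d,
\]
where the \defn{matrix map} $A(\x)$ has real symmetric $n \times n$
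coefficients. Diagonal maps give the polyhedral cones. A congruence
$MA(\x)M^T$ or a redundant block can conceal this diagonal structure without
changing $S$, and one would like to recover it.

Ramana~\cite{ramana98} described the matrix maps that define polyhedra.
Bhardwaj, Rostalski and Sanyal~\cite{brs} extended the description to the
\defn{facets}, or faces of codimension one, of any full-dimensional
spectrahedral cone. In their terminology, a matrix map is \defn{unital} if
it takes the value $\id$, and \defn{proper} if its values have no joint
eigenvector. Their main result has two parts.

\smallskip\noindent
(Structure) There is a non-singular $M$ that gives the \defn{normal form}
\begin{equation}\label{eqn:block}\tag{$\star$}
    MA(\x)M^T \ = \ \begin{bmatrix} Q(\x) & \\ & D(\x) \end{bmatrix},
    \qquad Q(\x) \text{ proper}, \quad D(\x) \text{ diagonal},
\end{equation}
such that each facet of $S$ is cut out by a diagonal entry of $D(\x)$. For
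a unital map, $M$ can be taken orthogonal
\cite[Thm.~2.2, Cors.~2.3 and~2.4, Prop.~2.7]{brs}.

\smallskip\noindent
(Computation) For a unital map, the subspace that carries $D(\x)$ is spanned
by the common eigenvectors of $A(\p)$ and $A(\q)$, for generic $\p$ and $\q$
\cite[Thm.~2.9]{brs}.

\smallskip
The proof of the first part in~\cite{brs} is the shortest that we know of.
It quotes the Ramana--Goldman characterization of faces~\cite{RG95}, splits
off one facet by a congruence, and iterates on the remaining cone.
Orthogonality is restored afterwards by comparing Cholesky factors. The
second part is argued by elimination theory or by Shemesh's
criterion~\cite{shemesh84}.

In Section~\ref{sec:nform} we prove the first part in full, without the
characterization of faces, the iteration, or the comparison of factors. The
proof rests on the identity
\begin{equation}\label{eqn:key}
    A(\x) - \ell(\x)\,\id \ = \ A\bigl(\x - \ell(\x)\,\e\bigr),
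    \qquad \text{where } A(\e) = \id .
\end{equation}
If the linear form $\ell$ defines a facet and $\ell(\e)=1$, then the
argument on the right lies in the span of that facet, where the matrices
have a common kernel. So each facet gives a joint eigenspace, and these
spaces are automatically orthogonal to each other.

The second part cannot be proved, because it fails for the second order cone
in $\R^4$ (Example~\ref{ex:counter}). We have not seen this noted before.
Theorem~\ref{thm:one} replaces it and finds the required subspace under the
same hypothesis on $A(\x)$. It shows that \emph{any} orthonormal eigenbasis
of \emph{one} generic $A(\p)$ splits off all facets. The rest of the normal
form is then found by solving linear equations. Section~\ref{sec:algorithm}
gives the resulting test for polyhedrality and takes up the question, left
open in~\cite{brs}, of avoiding unital maps.

Several ingredients are borrowed. Lemma~\ref{lem:sum} is folklore and is the
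elementary observation behind~\cite{RG95}. The use of an interior point
together with a basis chosen in a facet is from the proof
of~\cite[Thm.~2.2]{brs}. For commuting matrices it is well known that one
generic linear combination yields a joint eigenbasis;
see~\cite[Thm.~2]{hk1}. The computation with a minor in
Theorem~\ref{thm:one}(b) is due to Flanders~\cite[Lem.~1]{flanders}. We
prove what we need from these sources.

\medskip\noindent
\textbf{Convention.} Like~\cite{brs}, whose arXiv numbering we use, we state
everything for cones. We write $\lin$ for the linear hull. Apart from linear
algebra, Section~\ref{sec:nform} uses only the following textbook facts. A
face $F \neq S$ of a closed convex cone $S$ is a convex cone in the boundary
of $S$, and $F = S \cap \lin F$. A full-dimensional polyhedral cone is the
intersection of the halfspaces defined by its facets
\cite[\S8.4]{schrijver}.

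\section{Normal forms and joint eigenspaces}\label{sec:nform}

For a linear form $\ell$ on $\R^d$ put
\[
    A_\ell(\x) \ = \ A(\x) - \ell(\x)\,\id
    \qquad\text{and}\qquad
    E_\ell \ = \ \bigcap_{\x \in \R^d} \ker A_\ell(\x).
\]
We call $\ell$ a \defn{weight} if $E_\ell \neq 0$. The joint eigenvectors of
$A(\x)$ are the non-zero elements of these spaces. Two distinct weights
differ at some point $\x$, so their spaces lie in different eigenspaces of
the symmetric matrix $A(\x)$ and are orthogonal. In particular, there are at
most $n$ weights. Each is non-negative on $S$, since its values are
eigenvalues.

\begin{lem}\label{lem:sum}
    If $\bb_1,\dots,\bb_k \in S$, then
    $\ker A(\bb_1 + \cdots + \bb_k) \subseteq \ker A(\x)$ for all
    $\x \in \lin\{\bb_1,\dots,\bb_k\}$.
\end{lem}
\begin{proof}
    For $v$ in the first kernel we have $0 = \sum_i v^TA(\bb_i)v =
    \sum_i \|A(\bb_i)^{1/2}v\|^2$. Hence $A(\bb_i)v = 0$ for all $i$.
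\end{proof}

\begin{thm}\label{thm:facet}
    Let $A(\x)$ be unital and let $F$ be a facet of $S$. Then
    $F = \{\x \in S : \ell(\x) = 0\}$ for a weight $\ell$, and
    $E_\ell = \ker A_\ell(\bb)$ for some $\bb \in F$.
\end{thm}
\begin{proof}
    Let $A(\e) = \id$. The point $\e$ is interior to $S$, so it is not in
    $F = S \cap \lin F$. Let $\ell$ be the linear form with kernel $\lin F$
    and $\ell(\e) = 1$, and let $\bb \in F$ be the sum of a basis of
    $\lin F$ chosen in $F$. Since $\x - \ell(\x)\e \in \lin F$,
    Lemma~\ref{lem:sum} and~\eqref{eqn:key} give
    \[
        \ker A(\bb) \ \subseteq \ \ker A\bigl(\x - \ell(\x)\e\bigr)
        \ = \ \ker A_\ell(\x)
        \qquad \text{for all } \x \in \R^d,
    \]
    with equality at $\x = \bb$. Thus $E_\ell = \ker A_\ell(\bb) =
    \ker A(\bb)$. This kernel is non-zero, as $A(\bb) \succ 0$ would make
    $\bb$ an interior point of $S$.
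\end{proof}

We call this form $\ell$ the \defn{weight of $F$}. To obtain the normal
form, it remains to collect the joint eigenspaces. Let
\[
    \N \ = \ \bigoplus_{\ell \text{ a weight}} E_\ell .
\]
Commuting symmetric matrices have a joint eigenbasis. So $\N$ is the largest
invariant subspace on which the values of $A(\x)$ commute, which is the
\defn{joint invariant subspace} of~\cite{brs}.

\begin{prop}\label{prop:nform}
    The space $\N^\perp$ is the largest invariant subspace on which $A(\x)$
    is proper. There is an orthogonal $U$ such that $UA(\x)U^T$ is in normal
    form, and for every such $U$ the diagonal entries of $D(\x)$ are exactly
    the weights.
\end{prop}
\begin{proof}
    By symmetry, orthogonal complements of invariant subspaces are
    invariant. So $\N^\perp$ is invariant, and it contains no joint
    eigenvector. Orthonormal bases of $\N^\perp$ and of the spaces $E_\ell$
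    therefore form the rows of a suitable $U$.

    Let $W$ be any invariant subspace without a joint eigenvector. The
    orthogonal projection onto $W$ commutes with $A(\x)$, so it maps
    $E_\ell$ into $E_\ell \cap W = 0$. Hence $W \subseteq \N^\perp$. In
    particular, for any $U$ as in the statement, the rows belonging to
    $Q(\x)$ lie in $\N^\perp$. The other rows are joint eigenvectors, so
    they form a basis of $\N$, and every weight occurs.
\end{proof}

Theorem~\ref{thm:facet} and Proposition~\ref{prop:nform} prove the structure
theorem for unital maps. One congruence reduces the general case to this
one, even if $A(\x)$ is singular everywhere.

\begin{cor}[{\cite{brs,ramana98}}]\label{cor:main}
    Let $S = \{\x : A(\x) \succeq 0\}$ be full-dimensional. There is a
    non-singular $M$ giving a normal form~\eqref{eqn:block} in which every
    facet of $S$ equals $\{\x \in S : D_{ii}(\x) = 0\}$ for some $i$. The
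    cone $S$ is polyhedral if and only if $S = \{\x : D(\x) \succeq 0\}$.
\end{cor}
\begin{proof}
    Let $\e$ be an interior point of $S$. After a congruence,
    $A(\e) = \id \oplus 0$. Lemma~\ref{lem:sum}, applied to the two points
    $\e \pm \varepsilon\x \in S$ for small $\varepsilon > 0$, gives
    $\ker A(\e) \subseteq \ker A(\x)$ for every $\x$. So
    $A(\x) = \bar A(\x) \oplus 0$ with $\bar A(\x)$ unital. Apply
    Theorem~\ref{thm:facet} and Proposition~\ref{prop:nform} to $\bar A(\x)$
    and append the zero block to $D(\x)$.

    The polyhedral cone $\{\x : D(\x) \succeq 0\}$ contains $S$ and lies in
    every facet-defining halfspace of $S$. If $S$ is polyhedral, these
    halfspaces intersect in $S$. The converse is clear.
\end{proof}

Listing the entries that belong to a given facet last gives the form
$A'(\x) \oplus \ell(\x)\id_k$ of~\cite[Thm.~2.2]{brs}. This completes the
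proof of (Structure).

We turn to (Computation). Let $\N(\p,\q)$ be the span of the common
eigenvectors of $A(\p)$ and $A(\q)$. For a unital map and generic $\p,\q$,
it is asserted in~\cite[Thm.~2.9]{brs} that $\N(\p,\q)^\perp$ is the largest
invariant subspace on which $A(\x)$ is proper. By
Proposition~\ref{prop:nform}, this says that $\N(\p,\q) = \N$.

\begin{example}\label{ex:counter}
    The second order cone $\{(\y,t) \in \R^3 \times \R : t \ge \|\y\|\}$ is
    given by the unital map
    \[
        A(\y,t) \ = \
        \begin{bmatrix}
            t   & y_1 & y_2 & y_3 \\
            y_1 & t   &     &     \\
            y_2 &     & t   &     \\
            y_3 &     &     & t
        \end{bmatrix}.
    \]
    Let $f_0,\dots,f_3$ be the standard basis of $\R^4$. A joint eigenvector
    is annihilated by the commutators $A_iA_j - A_jA_i = f_if_j^T -
    f_jf_i^T$ for $1 \le i < j \le 3$, so it is a multiple of $f_0$. But
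    $A_1f_0 = f_1$. Hence the map is proper and $\N = 0$.

    Now take any two points $\p = (\y,t)$ and $\q = (\y',t')$, and a
    non-zero $w \in \R^3$ orthogonal to $\y$ and $\y'$. Then $(0,w)$ is an
    eigenvector of both $A(\p)$ and $A(\q)$. So $\N(\p,\q) \neq \N$ for
    \emph{every} pair $\p,\q$. \hfill$\diamond$
\end{example}

The step that fails in~\cite{brs} is the inference that a proper map has a
pair of values without a common eigenvector. No fixed number of points
repairs it: with $\y \in \R^r$, any $r-1$ values of the map above share an
eigenvector. The remedy is to keep just one point, and to write the whole
map in an eigenbasis at that point.

\begin{dfn}\label{dfn:generic}
    A point $\p \in \R^d$ is \defn{generic} if, for every weight $\ell$, the
    rank of $A_\ell(\x)$ attains its maximum at $\x = \p$.
\end{dfn}

For each weight choose a largest minor of $A_\ell(\x)$ that is not
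identically zero, the empty minor being $1$. The product of these minors is
a non-zero polynomial of degree less than $n^2$, and every point at which it
does not vanish is generic.

\begin{thm}\label{thm:one}
    Let $A(\x)$ be unital, let $\p$ be generic, and let $u_1,\dots,u_n$ be
    any orthonormal eigenbasis of $A(\p)$. Let $U$ be the matrix with rows
    $u_i^T$, and let $\ell_i(\x) = u_i^TA(\x)u_i$ be the diagonal entries
    of $UA(\x)U^T$.
    \begin{enumerate}
        \item[\textup{(a)}] If $\ell$ is the weight of a facet, then
            $E_\ell$ is spanned by some of the $u_i$. So, after reordering
            the basis, $UA(\x)U^T$ splits off a diagonal block that contains
            the weights of all facets.
        \item[\textup{(b)}] Every weight is one of $\ell_1,\dots,\ell_n$.
            Hence $\N = E_{\ell_1} + \cdots + E_{\ell_n}$.
    \end{enumerate}
\end{thm}
\begin{proof}
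    (a) The kernel of $A_\ell(\x)$ always contains $E_\ell$, and by
    Theorem~\ref{thm:facet} it equals $E_\ell$ at some point. It therefore
    equals $E_\ell$ at the generic point $\p$. So $E_\ell$ is a full
    eigenspace of $A(\p)$ and is spanned by the $u_i$ that it contains.

    (b) Let $\ell$ be a weight and put $B(\x) = UA_\ell(\x)U^T$. The matrix
    $B(\p)$ is diagonal and singular. Let $J = \{j : B_{jj}(\p) \neq 0\}$
    and pick $i \notin J$. No value of $B$ has rank greater than $|J|$, so
    the principal minor of $B(\p) + sB(\x)$ indexed by $J \cup \{i\}$
    vanishes for all $s$ and $\x$. Divide its row $i$ by $s$ and let
    $s \to 0$. This leaves
    \[
        B_{ii}(\x) \prod_{j \in J} B_{jj}(\p) \ = \ 0 .
    \]
    Hence $\ell_i(\x) - \ell(\x) = B_{ii}(\x) = 0$ for all $\x$.
\end{proof}

If $\ell_i(\x) = c_1x_1 + \cdots + c_dx_d$, then $E_{\ell_i}$ is the
solution space of the linear system $A_kv = c_kv$, $1 \le k \le d$. Thus (b)
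computes the normal form. It is needed only for weights that do not belong
to a facet, as in the following example.

\begin{example}\label{ex:hidden}
    The map
    \[
        A(x,y,t) \ = \
        \begin{bmatrix}
            t & x & y & \\ x & t & & \\ y & & t & \\ & & & t
        \end{bmatrix}
    \]
    is used in~\cite[Ex.~2.8]{brs} to show that an eigenbasis at one point
    can miss a joint eigenvector. The only weight is $t$, with
    $E_t = \R(0,0,0,1)$, and $\p = (1,0,0)$ is generic. For $c^2+s^2=1$ the
    vectors
    \[
        \tfrac{1}{\sqrt2}(1,\pm1,0,0), \qquad (0,0,c,s), \qquad (0,0,-s,c)
    \]
    form an eigenbasis of $A(\p)$, which misses $E_t$ when $cs \neq 0$.
    Nevertheless the diagonal entries are always $t+x$, $t-x$, $t$, $t$. The
    weight is among them, and it determines $E_t$. \hfill$\diamond$
\end{example}

\section{The algorithm}\label{sec:algorithm}

We keep the plan of~\cite{brs}, which is to construct a polyhedral cone
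$\widehat S \supseteq S$ and then test the reverse inclusion. As there, we
start from a point $\e$ in the relative interior of $S$. Restricting to
$\lin S$ and arguing as in Corollary~\ref{cor:main}, we may assume that
$A(\x)$ is unital. The test then has no need for the normal form.

\begin{cor}\label{cor:test}
    In the notation of Theorem~\ref{thm:one}, the cone
    \[
        \widehat S \ = \
        \{\x \in \R^d : \ell_1(\x) \ge 0, \dots, \ell_n(\x) \ge 0\}
    \]
    contains $S$, and it equals $S$ if and only if $S$ is polyhedral.
\end{cor}
\begin{proof}
    Positive semidefinite matrices have non-negative diagonals, so
    $S \subseteq \widehat S$. By Theorem~\ref{thm:one}(a), $\widehat S$ lies
    in every facet-defining halfspace of $S$. So $\widehat S = S$ if $S$ is
    polyhedral. The converse is clear.
\end{proof}

Every polyhedral cone is finitely generated~\cite[Cor.~7.1a]{schrijver}, and
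$\widehat S \subseteq S$ can be checked on generators. This gives
Algorithm~\ref{alg:test}.

\begin{algorithm}[htb]
    \caption{\emph{Testing polyhedrality with one eigenbasis}}
    \label{alg:test}
    \begin{algorithmic}[1]
        \Require A unital matrix map $A(\x)$ and a generic point $\p$.
        \State Compute an orthonormal eigenbasis $u_1,\dots,u_n$ of $A(\p)$.
        \State Compute a finite generating set $R$ of
            $\widehat S = \{\x : u_i^TA(\x)u_i \ge 0 \text{ for all } i\}$.
        \State Answer `polyhedral' if $A(\mathbf r) \succeq 0$ for all
            $\mathbf r \in R$, and `not polyhedral' otherwise.
    \end{algorithmic}
\end{algorithm}

The answer `polyhedral' is correct even if $\p$ is not generic, because
$S \subseteq \widehat S$ holds for every basis. In Example~\ref{ex:hidden}
we get $\widehat S = \{(x,y,t) : t \ge |x|\}$. It contains the point
$(0,1,0) \notin S$, so that cone is not polyhedral.

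\subsection*{A word about complexity}
The containment test remains the expensive step: deciding whether a polytope
given by inequalities lies in a spectrahedron is
coNP-hard~\cite[Thm.~3.4]{ktt}. A second cost is the passage to a unital
map, which can involve very large numbers, and~\cite{brs} ends by asking
whether the normal form can be computed without it. It can, under the
standing assumption of~\cite[\S2]{brs} that some value of $A(\x)$ is
positive definite. That value need not be known, since any non-singular
value will do. We combine the matrices $A(\q)^{-1}A_i$, familiar from
simultaneous diagonalization by congruence~\cite{hk2}, with Shemesh's
subspace~\cite{shemesh84} for several matrices~\cite{jp}. Nothing above
depends on this supplement.

\begin{prop}\label{prop:nonunital}
    Suppose that $A(\x)$ has a positive definite value, and let $A(\q)$ be
    non-singular. Let $\N'$ be the largest subspace that is invariant under
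    the matrices $B_i = A(\q)^{-1}A_i$ and on which they commute, and let
    $\Comp = (A(\q)\N')^\perp$. Take as rows of $M$ any basis of $\Comp$,
    followed by an $A(\q)$-orthogonal basis of each joint eigenspace of the
    $B_i$ in $\N'$. Then $M$ satisfies the conclusion of
    Corollary~\ref{cor:main}. For rational $A_1,\dots,A_d$ and $\q$, bases
    of $\N'$ and $\Comp$ can be computed in polynomial time.
\end{prop}
\begin{proof}
    Replacing $A(\x)$ by $LA(\x)L^T$ replaces $B_i$ by $L^{-T}B_iL^T$ and
    $M$ by $ML^{-1}$, and leaves $MA(\x)M^T$ unchanged. To prove the first
    claim we may therefore assume $A(\e) = \id$ for some $\e$. Then
    $A(\q)^{-1} = \sum_i e_iB_i$. The inverse of a matrix is a polynomial in
    that matrix, so the $A_i$ and the $B_i$ generate the same algebra. Hence
    $\N' = \N$, $\Comp = \N^\perp$, and the joint eigenspaces of the $B_i$
    are the $E_\ell$.

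    On $E_\ell$ the matrix $A(\q)$ is the non-zero scalar $\ell(\q)$, so the
    chosen basis of $E_\ell$ is orthogonal. Thus $MA(\x)M^T =
    KQ(\x)K^T \oplus D(\x)$, where $Q(\x)$ is proper with $Q(\e)=\id$, $K$
    is non-singular, and $D(\x)$ is diagonal and contains a positive
    multiple of each weight. If $v$ were a joint eigenvector of
    $KQ(\x)K^T$, then all vectors $Q(\x)K^Tv$ would lie on one line. Taking
    $\x = \e$ shows that $K^Tv$ spans this line, which is impossible as
    $Q(\x)$ is proper. So this is a normal form, and it displays all facets
    by Theorem~\ref{thm:facet}.

    Finally, $\N'$ is the common kernel of the matrices $(B_iB_j - B_jB_i)P$,
    where $P$ runs through all products of the $B_k$, including the empty
    one. To span their rows, start with the rows of the commutators and
    multiply repeatedly on the right by the $B_k$, keeping only vectors that
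    enlarge the span. At most $n$ vectors are kept, and each involves fewer
    than $n$ such multiplications. So the number of steps and the bit sizes
    are polynomial, and Gaussian elimination gives $\N'$ and $\Comp$.
\end{proof}

Irrational numbers thus enter only when the commuting block on $\N'$ is
diagonalized. If $S$ is not full-dimensional, one still has to find $\lin S$
first, and we do not address the cost of that step.

\end{document}
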